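# The Exact Privacy/Accuracy Trade-off for Approximately Distance-Preserving Data Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data perturbations that preserve Euclidean distances only approximately, including random projection, noisy rotation, and arbitrary nonlinear or keyed maps. The attacker holds a few random original records and is not told which released tuples they became. We determine how much privacy any such perturbation can offer. Suppose that $m$ records in the unit ball have spectrum $\lambda_1,\lambda_2,\dots$ and that inner products are preserved with root-mean-square error $\delta$. For every $r\ge1$, our attack reconstructs the unordered dataset with mean squared error at most $\sum_i\lambda_i(1-r\lambda_i)_+^2+2r\delta^2+\eta$. It uses $O_\eta(r\min\{r,\log m\})$ known records, whatever the number of attributes. For every spectrum this error is asymptotically best possible. We also solve the problem in which the correspondence is known. Hiding it is worth at most a factor of two in error and a logarithmic factor in the number of known records, and both factors are attained.

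## 1 Introduction

An organization holding sensitive records often wants outsiders to cluster, classify or search them without seeing them. These tasks depend mainly on the distances between records. A natural compromise is therefore to publish a disguised copy in which the distances survive. A secret rigid motion followed by a secret shuffle does so with no loss of accuracy.

Giannella, Liu and Kargupta [1] showed that this disguise is fragile. An attacker who holds a few original records (*known inputs*) can usually locate their images (*links*) by matching distances. She can then estimate other records.

Their linking step needs the distances to match exactly, so an obvious defense is to preserve them only approximately. Random projection [3], rotation with noise [4], truncated Fourier transforms [5] and approximate distance-comparison-preserving encryption [6] all work this way. The authors of [1] closed by proposing that their attack be extended to random projection. Behind that proposal lies a general question. *Among all ways of publishing distances to a given accuracy, how private is the best one, and how many known inputs does it withstand?*

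**Summary of contributions.** Let the data be $m$ records in the unit ball of $\mathbb R^n$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of their second-moment matrix. Let $\delta$ be the root-mean-square error with which the release reproduces inner products. For $r\ge1$ put

$$
L_r=\sum_i\lambda_i(1-r\lambda_i)_+ + r\delta^2,\qquad U_r=\sum_i\lambda_i(1-r\lambda_i)_+^2+2r\delta^2, \tag{1}
$$

where $t_+=\max\{t,0\}$. The attacker chooses $r$, which acts as an effective dimension.

**Main Theorem.** *Let $r\ge1$ and $0<\eta\le1$.*

1. *For every dataset and every perturbation, $O_\eta(r\min\{r,\log m\})$ random known inputs without links suffice to reconstruct the unordered dataset with expected mean squared error at most $U_r+\eta$. With links, $\lceil r/\eta\rceil$ known inputs give error at most $L_r+\eta$.*
2. *For every spectrum there are random datasets and perturbations on which no attack with $a$ known inputs improves on $U_r$, respectively $L_r$, by more than $O\big(\sqrt{\log(2anr)/r}\big)$.*
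3. *For small fixed $\eta$ and $m=\Theta(r^2)$, both numbers of known inputs are of optimal order.*

The attack without links has three steps.

1. The attacker uses some of the known inputs to build a list of candidate reconstructions, one of which is good.
2. She uses the remaining inputs to merge the candidates, without having to identify the good one.
3. She shrinks the result along the weak principal directions of the data.

Step 2 is the main technical contribution. It removes the need for links from any attack on any perturbation while at most doubling the error.

The theorem has three consequences. Against an attacker with links, no key, noise or nonlinearity protects the records better than publishing leading principal components in the clear at the same accuracy. Shuffling does help, but only within the limit $U_r\le2L_r$. Finally, random projection is breached by a number of known inputs that does not depend on $n$, which gives the extension proposed in [1].

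**Paper organization.** Section 2 reviews earlier work and Section 3 gives definitions. Section 4 develops the attacks. Section 5 shows that they are optimal, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Related Work

### 2.1 Attacks on Distance-Preserving Perturbation

**Exact perturbation.** Liu *et al.* [2] attacked rigid motions using either linked inputs or a large independent sample. Giannella *et al.* [1] removed the need for links by searching for exactly congruent tuples, an idea also found in Wong *et al.* [8]. This search does not tolerate distortion, and it may return no links when the data has many congruent tuples.

**Approximate perturbation.** Chen *et al.* [4] applied regression to noisy rotations, assuming at least $n$ linked inputs. The survey [7] contains preliminary results on random projection. Kaplan *et al.* [9] attacked transformations that preserve the order of distances. Each of these works treats one family of perturbations, whereas we assume nothing about how the release was produced.

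**General limits.** Dinur and Nissim [10] showed that accuracy alone can force reconstruction, in the setting of subset-sum queries. Our results are in that spirit. Carlini *et al.* [11] proved limits on indistinguishability for encodings that support learning. Hwang *et al.* [12] bound reconstruction error from below for a given encoder. To our knowledge, the optimal trade-off for distances had not been determined, with or without links.

### 2.2 Alignment and Estimation Methods

**Alignment.** Arias-Castro *et al.* [13] gave perturbation bounds for trilateration from linked landmarks that span the space. Predicting from an approximate Gram matrix by averaging, as we do in Section 4.2, is familiar from kernel alignment [14]. Work on alignment without links assumes Gaussian point clouds [15, 16] or identifiability conditions on the distribution [17].

**Hypothesis selection.** Given $N$ candidate distributions and $O(\log N)$ samples, the method of Yatracos [18] comes within a factor 3 of the best candidate in total variation. Bousquet *et al.* [19, 20] reached the optimal factor 2 by allowing outputs outside the list. These arguments use the triangle inequality, so their factors would become 9 and 4 for a squared distance. We need, and prove, the factor 2 for the squared Wasserstein distance. Our procedure uses exponential weights [21] in the manner of defensive forecasting [22]. Its objective is a barycentric transport cost of the kind studied by Gozlan *et al.* [23].

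## 3 Approximate Distance Preservation and Privacy Breaches

### 3.1 Notation and Conventions

A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. Scalar functions act on symmetric matrices through their eigenvalues. Logarithms are natural.

The private dataset is an $n\times m$ matrix $X$, with $m\ge2$, whose columns $x_j$ lie in the unit ball. We write

$$\Sigma=XX'/m,\qquad K=X'X/m .$$

These matrices have the same nonzero eigenvalues $\lambda_i$, and $\sum_i\lambda_i\le1$.

### 3.2 Perturbation and Accuracy

A *perturbation* is any procedure that shuffles the records and publishes something from which a symmetric estimate $\hat K$ of $K$ can be computed. It may be randomized and may depend on the whole dataset. We number the records by their positions in the release. If perturbed tuples $Y=[y_1\cdots y_m]$ are published, then $\hat K=Y'Y/m$.

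Accuracy is measured by the *strain* of classical multidimensional scaling,

$$\delta=\|K-\hat K\|.$$

For published tuples, $\delta^2=m^{-2}\sum_{i,j}(x_i'x_j-y_i'y_j)^2$. Section 4.6 treats releases that preserve distances but not the origin.

### 3.3 Privacy Breach

The attacker sees the release and the known inputs $x_{j_1},\dots,x_{j_a}$, where the $j_s$ are independent and uniform in $\{1,\dots,m\}$. A *linked* attack is also told the positions $j_s$. An *unlinked* attack is not. Our attack guarantees hold for every fixed pair $(X,\hat K)$, with expectations taken over the known inputs.

The *record error* of estimates $\hat x_1,\dots,\hat x_m$ is $\frac1m\sum_j\|\hat x_j-x_j\|^2$.

If the dataset is symmetric, an unlinked attacker may learn every record and still not know which position holds which. We therefore also let her output a finite weighted list of estimates, that is, a probability distribution $\nu$. Its *matching error* is

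$$W(\nu,X)^2=\min E\|\hat x-x_j\|^2,$$

where the minimum is over joint distributions with $\hat x\sim\nu$ and $j$ uniform. Thus $W$ is the 2-Wasserstein distance, with a matrix identified with the uniform distribution on its columns. It satisfies the triangle inequality, and $W^2$ is convex in $\nu$. Matching error never exceeds record error.

A small matching error is a breach. By Markov's inequality, one draw from $\nu$ lies within $\epsilon$ of a record outside the known positions with probability at least $1-W^2/\epsilon^2-a/m$. For unit-length records this is the $\epsilon$-privacy breach of [1], except that the position is not named. Section 4.5 restores the position.

### 3.4 Example

Suppose that $p$ eigenvalues equal $1/p$ and the rest are zero. Let $D=p\delta^2=\|K-\hat K\|^2/\|K\|^2$ be the relative inaccuracy. Publishing nothing gives $D=1$, and an exact rotation gives $D=0$. We will compute the best achievable privacy as a function of $D$.

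## 4 Known Input Attack

In Sections 4.2 and 4.4 the attacker first replaces $\hat K$ by the nearest positive semidefinite matrix of trace at most one. Such matrices form a convex set containing $K$, so $\delta$ does not increase.

### 4.1 Linear Algebra Background

Write $\phi(A)=\operatorname{tr}A(I-rA)_+$, so that $L_r=\phi(K)+r\delta^2$. The following lemma is proved in Appendix A.1.

**Lemma 4.1.** *For positive semidefinite matrices $A,\hat A$ of the same order:*

1. $\operatorname{tr}A(I-r\hat A)_+^2\le\phi(A)+r\|A-\hat A\|^2$;
2. $\big[\operatorname{tr}A(I-r\hat A)_+^2\big]^{1/2}\le\big[\operatorname{tr}A(I-rA)_+^2\big]^{1/2}+\sqrt r\,\|A-\hat A\|$;
3. $\|A^{1/2}-\hat A^{1/2}\|^2\le\phi(A)+\phi(\hat A)+r\|A-\hat A\|^2$.

### 4.2 The Attack With Links

> **Algorithm 1 (linked attack).**
> 1. Compute $F=I-(I-r\hat K)_+$, which is $r\hat K$ with its eigenvalues capped at one.
> 2. For every $j$, output $\hat x_j=\frac ma\sum_{s=1}^aF_{j_s,j}\,x_{j_s}$.

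**Theorem 4.2.** *Algorithm 1 has expected record error at most $L_r+r/a$.*

**Proof.** Let $F_j$ be row $j$ of $F$. The output matrix is the average of the $a$ independent matrices $m\,x_{j_s}F_{j_s}$, each with mean $XF$. The variance therefore contributes at most

$$\frac1{am}\cdot\frac1m\sum_jm^2\|F_j\|^2=\frac{\|F\|^2}a\le\frac{\operatorname{tr}F}a\le\frac ra$$

to the record error. The bias contributes $\|X(I-F)\|^2/m=\operatorname{tr}K(I-r\hat K)_+^2$. This is at most $L_r$ by Lemma 4.1(1). ∎

*Comment.* Publishing the projections of the records on the top $p$ principal directions has squared strain $\sum_{i>p}\lambda_i^2$, and it reveals the records with error $\sum_{i>p}\lambda_i$. For any perturbation that is at least as accurate, the choice $r=1/\lambda_p$ gives $L_r\le\sum_{i>p}\lambda_i$. The attacker thus does as well, up to $1/(a\lambda_p)$, as if those projections had been published.

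### 4.3 Removing the Links

Suppose the attacker has candidate reconstructions $Z^1,\dots,Z^N$, each an $n\times m$ matrix. Her unlinked inputs may be unable to tell her which one is good, so she combines them.

Fix a symmetric matrix $B$ with $0\preceq B\preceq I$. It will perform the shrinking in step 3 of the attack. For $n\times m$ matrices write $\langle X,Z\rangle_B=\frac1m\sum_jx_j'Bz_j$ and $\|X\|_B^2=\langle X,X\rangle_B$.

**Theorem 4.3.** *Let $0<\zeta\le1$. Given $T\ge\max\{1,\zeta^{-2}\log N\}$ unlinked known inputs, Algorithm 2 below outputs $\nu$ with*

$$E\,W(\nu,X)^2\le\operatorname{tr}\Sigma(I-B)^2+2\min_\theta\|X-Z^\theta\|_B^2+94\zeta .$$

First move every column of every $Z^\theta$ to a nearest point of the unit ball in the seminorm $(x'Bx)^{1/2}$. By convexity of the ball, this does not increase $\|X-Z^\theta\|_B$. Let $\Gamma$ be a finite $\zeta$-net inside the unit ball of the column space of $B$.

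A *plan* consists of probability distributions $\gamma^1,\dots,\gamma^N$ on $\Gamma\times\{1,\dots,m\}$ that have a common first marginal $\rho$ and uniform second marginals. So $\rho$ is a single synthetic dataset, and $\gamma^\theta$ matches it to the released positions on behalf of candidate $\theta$. Let $V^\theta$ be the matrix of conditional means, with columns $\bar v^\theta_j=m\sum_v\gamma^\theta(v,j)\,v$.

Given positive weights $w_\theta$ summing to one, the attacker finds a plan maximizing

$$
\sum_\theta w_\theta\Big(4\langle V^\theta,Z^\theta\rangle_B-\|V^\theta\|_B^2\Big)-\sum_v\rho(v)\|Bv\|^2. \tag{2}
$$

This is a concave quadratic function on a polytope. Let $B\rho$ denote the distribution of $Bv$ when $v\sim\rho$. The key property of (2) is the following lemma, proved in Appendix A.2.

**Lemma 4.4.** *An optimal plan and its Lagrange multipliers determine functions $g_1,\dots,g_N$ on the unit ball such that:*

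1. *$|g_\theta(x)|\le13$ for all $\theta$ and $x$;*
2. *$\sum_\theta w_\theta g_\theta(x)\le8\zeta$ for all $x$;*
3. *for every dataset $X$ and every $\theta$,*
$$W(B\rho,X)^2\le\operatorname{tr}\Sigma(I-B)^2+2\|X-Z^\theta\|_B^2+\frac1m\sum_jg_\theta(x_j).$$

The last term is an average over the records, so it can be sampled without links.

> **Algorithm 2 (merging candidates).** The known inputs are $x^{(1)},\dots,x^{(T)}$.
> 1. Set $w_\theta=1/N$ for all $\theta$.
> 2. For $t=1,\dots,T$, solve (2) to obtain $\rho_t$ and the functions $g_{t,\theta}$. Then multiply each $w_\theta$ by $\exp(\zeta g_{t,\theta}(x^{(t)}))$ and renormalize.
> 3. Output $\nu=\frac1T\sum_tB\rho_t$.

**Proof of Theorem 4.3.** Put $\Omega_t=\frac1N\sum_\theta\exp\big(\zeta\sum_{s\le t}g_{s,\theta}(x^{(s)})\big)$, so that $\Omega_0=1$. Hoeffding's lemma and parts 1 and 2 of Lemma 4.4 give

$$\log(\Omega_t/\Omega_{t-1})\le8\zeta^2+26^2\zeta^2/8\le93\zeta^2 .$$

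Hence, for every $\theta$,

$$\frac1T\sum_tg_{t,\theta}(x^{(t)})\le93\zeta+\frac{\log N}{\zeta T}\le94\zeta .$$

Fix the $\theta$ that minimizes $\|X-Z^\theta\|_B$. The function $g_{t,\theta}$ depends only on earlier inputs, so $E\,g_{t,\theta}(x^{(t)})=E\,\frac1m\sum_jg_{t,\theta}(x_j)$. Average part 3 of the lemma over $t$, take expectations, and use the convexity of $W^2$. ∎

**Corollary 4.5.** *Consider any release and any linked attack that uses $k$ known inputs. There is an unlinked attack using $O(k\eta^{-2}\log m)$ known inputs whose expected matching error, on every dataset, is at most $\eta$ plus twice the expected record error of the linked attack.*

**Proof.** Run the linked attack on the first $k$ inputs under all $m^k$ guesses for their links. Apply Theorem 4.3 to the results, using fresh inputs, $B=I$ and $\zeta=\eta/94$. ∎

### 4.4 The Attack Without Links

Corollary 4.5 already gives error close to $2L_r$. Reaching $U_r$ requires a better choice of $B$. Put

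$$\zeta=\eta/109,\qquad q=r/\zeta^2,\qquad k=\lceil q/\zeta\rceil .$$

> **Algorithm 3 (unlinked attack).**
> 1. From the first $k$ inputs compute $\hat\Sigma=\frac1k\sum_sx_{j_s}x_{j_s}'$ and $B=I-(I-r\hat\Sigma)_+$.
> 2. Let the columns of $\Phi$ be orthonormal eigenvectors of $\hat K$ for all eigenvalues that are at least $1/q$. There are at most $q$ columns. Let $\Phi_j$ denote row $j$.
> 3. Form the shorter of the following two lists of matrices $A$.
>    - The matrices $A_\beta=\frac{\sqrt m}k\sum_{s\le k}x_{j_s}\Phi_{\beta(s)}$, for all $\beta\in\{1,\dots,m\}^k$.
>    - A $\zeta$-net of the matrices of this shape that have $\|A\|\le1$ and columns in the span of the first $k$ inputs.
> 4. Run Algorithm 2 on the candidates $Z=\sqrt m\,A\Phi'$, using fresh known inputs.

**Theorem 4.6.** *Algorithm 3 has expected matching error at most $U_r+\eta$. The number of known inputs it uses is*

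$$O\big(\min\{\eta^{-5}r\log m,\ \eta^{-7}\log(2/\eta)\,r^2\}\big).$$

**Proof.** The net lies in a space of dimension at most $kq$, so $N\le\min\{m^k,(3/\zeta)^{kq}\}$. This gives the number of inputs.

The matching error is always at most 4, so we may assume $r\delta^2\le2$. Let $P=\Phi\Phi'$ and $A^*=X\Phi/\sqrt m$, and note that $\|A^*\|\le1$. The rows of $X(I-P)$ are orthogonal to those of $XP-Z$. Therefore

$$\|X-Z\|_B^2\le\|X(I-P)\|_B^2+\|A-A^*\|^2 .$$

By Theorem 4.3, it remains to bound three expectations over the first $k$ inputs.

*Shrinkage.* We have $E\|\hat\Sigma-\Sigma\|^2\le1/k$ and $r/k\le\zeta^2$. So Lemma 4.1(2) gives

$$E\operatorname{tr}\Sigma(I-B)^2\le\sum_i\lambda_i(1-r\lambda_i)_+^2+3\zeta .$$

*Truncation.* Since $B\preceq r\hat\Sigma$, we have $EB\preceq r\Sigma$. Also $X'\Sigma X=mK^2$ and $\|\hat K(I-P)\|^2\le1/q$. Hence

$$E\|X(I-P)\|_B^2\le r\|K(I-P)\|^2\le r(\delta+q^{-1/2})^2\le r\delta^2+4\zeta .$$

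*Quality of the list.* For the true links $\beta(s)=j_s$, the matrix $A_\beta$ is an average of $k$ independent terms with mean $A^*$ and mean squared norm at most $q$. So $E\|A_\beta-A^*\|^2\le q/k\le\zeta$.

For the second list, project the columns of $A^*$ on the span of the first $k$ inputs. The result has norm at most one and is at least as close to $A^*$ as $A_\beta$ is. By Pythagoras, the nearest net point adds at most $\zeta^2$ to the squared distance. Thus either list satisfies $E\min_A\|A-A^*\|^2\le2\zeta$.

The total is at most $U_r+(3+8+4+94)\zeta=U_r+\eta$. ∎

*Comment.* The matrix $B$ has rank at most $k$, so each program (2) has at most $m\exp(O_\eta(r^2))$ variables. For fixed $r$ and $\eta$, the attack consists of matrix computations and a bounded number of convex programs of size linear in $m$.

*Example revisited, part 1.* With $r=p$ we get $L_r=D$. With $r=(1-D)p$, assuming this is at least one, we get $U_r=D^2+2D(1-D)=2D-D^2$.

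### 4.5 Attaching Estimates to Released Tuples

The only further obstacle to naming positions is approximate symmetry of the data. Define

$$s_X(t)=\max\big\{\|QX-X\|/\sqrt m\ :\ Q\text{ orthogonal},\ W(QX,X)\le t\big\}.$$

The next result is proved in Appendix A.3.

**Proposition 4.7.**

1. *From $\hat K$ and any $\nu$, the attacker can produce estimates $\hat x_1,\dots,\hat x_m$ with record error at most*
$$\Big(2\sqrt{L_r}+s_X\big(4\sqrt{L_r}+2W(\nu,X)\big)\Big)^2 .$$
2. *Let $0<\varrho\le1$. Suppose the records are drawn independently from a distribution that gives probability at most $m^{-3}$ to every ball of radius $2\varrho$. Then, with probability at least $1-1/m$, for all $t$,*
$$s_X(t)^2\le4t^2/\varrho^2+O\big(n^2\log(3/\varrho)/m\big).$$

For such data, with $\varrho$ fixed, the unlinked attack therefore has expected record error $O(L_r+\eta+n^2/m)$. Each estimate comes with its released position, as in [1].

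### 4.6 Perturbations That Do Not Fix the Origin

Suppose the release gives a symmetric table $\hat\Delta$ of squared distances with root-mean-square error $2\delta$. Let $J=I-\mathbf 1\mathbf 1'/m$ and $\hat K=-J\hat\Delta J/(2m)$. Then $\hat K$ has strain at most $\delta$ for the centered dataset.

The attacker subtracts the mean of $k_0$ known inputs from all her other inputs. This misses the true mean by a vector $e$ with $\|e\|\le2$ and $E\|e\|^2\le1/k_0$. Let $\Sigma_c$ be the covariance matrix. Relative to exact centering, $K$ changes by a matrix of squared norm $2e'\Sigma_ce+\|e\|^4\le6\|e\|^2$. The eigenvalues increase by a total of $\|e\|^2$.

The summands in (1) are 1-Lipschitz in $\lambda_i$. We may assume $r\delta^2=O(1)$, since estimates clipped to a ball containing the data have bounded error. So $k_0=O(r/\eta^2)$ raises the expected values of $L_r$ and $U_r$ by at most $\eta$.

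The shifted records lie in a ball of radius 2, which is handled by halving them and using $4r$ in place of $r$. Hence both error bounds hold, with the $\lambda_i$ now the eigenvalues of $\Sigma_c$. The numbers of known inputs remain $O_\eta(r)$ and $O_\eta(r\min\{r,\log m\})$.

### 4.7 Random Projection

**Corollary 4.8.** *Let $Y=\ell^{-1/2}RX$, where $R$ is a secret $\ell\times n$ matrix of independent standard normal entries. Let $p\ge1$ and $\ell\ge p/\eta^2$. Then $O_\eta(p\min\{p,\log m\})$ unlinked known inputs give expected matching error at most $\sum_{i>p}\lambda_i+6\eta$.*

**Proof.** The product $y_i'y_j$ has mean $x_i'x_j$ and variance $(\|x_i\|^2\|x_j\|^2+(x_i'x_j)^2)/\ell$. So $E\delta^2\le2/\ell$. Take $r=p/\eta$. Each of the first $p$ summands of $U_r$ is at most $1/r$, and $4r/\ell\le4\eta$. Now apply Theorem 4.6. ∎

Thus projecting to $\ell\ll n$ dimensions does not protect data that is concentrated in far fewer than $\ell$ directions.

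Some such condition is necessary. Take independent uniform records on the unit sphere of $\mathbb R^p$. The component of an unknown record in the kernel of $R$ has a uniformly random sign, even given $R$ and the links. So the expected record error is at least $(1-a/m)_+(1-\ell/p)_+$.

## 5 Optimality and Discussion

The three theorems of this section are proved in Appendices A.4–A.6.

### 5.1 The Errors Cannot Be Improved

**Theorem 5.1.** *Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ have sum at most one, and let $r,a\ge1$. In each of the following cases there is a random dataset with exactly this spectrum for which the statement holds. Here $\varepsilon_0=O\big(\sqrt{\log(2anr)/r}\big)$, with an absolute constant.*

1. *Let $\lambda_p\ge1/r\ge\lambda_{p+1}$, where $\lambda_0=\infty$ and $\lambda_{n+1}=0$. Publishing the top $p$ principal components has $\delta^2=\sum_{i>p}\lambda_i^2$. Every linked attack with $a$ inputs has expected matching error at least $\sum_{i>p}\lambda_i-\varepsilon_0$.*
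2. *Let $u_i=\min\{1,r\lambda_i\}$. There is a perturbation with $\delta^2\le\sum_i\lambda_i^2(1-u_i)+r^{-3/2}$ against which every unlinked attack with $a$ inputs has expected matching error at least $\sum_i\lambda_i(1-u_i^2)-\varepsilon_0$.*

In the first case $L_r=\sum_{i>p}\lambda_i$. In the second,

$$U_r\le\sum_i\lambda_i\big[(1-u_i)^2+2u_i(1-u_i)\big]+2r^{-1/2}=\sum_i\lambda_i(1-u_i^2)+2r^{-1/2}.$$

This proves part 2 of the Main Theorem. As $r$ varies, the pairs

$$\Big(\sum_i\lambda_i^2(1-u_i),\ \sum_i\lambda_i(1-u_i^2)\Big)$$

trace the optimal curve of squared strain against privacy. When $\log n=o(r)$, the attacker approaches the curve with $O_\eta(r^2)$ inputs and cannot beat it with $e^{o(r)}$.

The two extremal perturbations differ. Against a linked attacker, the owner keeps the strongest components. Against an unlinked attacker, she keeps component $i$ with probability about $u_i$ and conceals which ones she kept.

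*Example revisited, part 2.* For fixed $0<D<1$ and $n=p\to\infty$, the best achievable error tends to $D$ with links and to $2D-D^2$ without them. At $D=0.1$ these are $0.10$ and $0.19$. The ratio tends to 2 as $D\to0$, so the factor 2 in Theorem 4.3 and Corollary 4.5 is optimal.

### 5.2 The Number of Known Inputs

**Theorem 5.2.** *There is a constant $c>0$ such that, for arbitrarily large $r$, some random dataset with $m=r^2/8$ and some exact orthogonal perturbation have $L_r=U_r=0$ and the following property. Every unlinked attack with $a\le c\,r\log m$, and every linked attack with $a\le c\,r$, has matching error above $1/16$ with probability $1-o(1)$.*

This proves part 3 of the Main Theorem. It also shows that links matter in the original model of [1]: without them, order $n\log n$ known inputs can be necessary.

### 5.3 Running Time

Algorithm 3 is exponential in $r$. Under a standard type of assumption [24, 25], no algorithm with its guarantee is polynomial.

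Let $s\in\{\pm1\}^n$ be a uniform secret, and put $\chi_G(s)=\prod_{i\in G}s_i$. A *noisy $k$-XOR sample* consists of a uniform $k$-subset $G$ and the value $\chi_G(s)$, flipped with probability $1/4$. The *noisy XOR assumption* says that for every $c$ there is a $k\ge3$ such that no polynomial-time algorithm, given $n^c$ samples, predicts $\chi_G(s)$ for a fresh uniform $G$ with probability $0.9$ for all large $n$.

**Theorem 5.3.** *Under the noisy XOR assumption, for no constant $c$ is there an unlinked attack that, for every fixed $\eta$, runs in polynomial time, uses $O_\eta((r\log m)^c)$ known inputs, and has expected matching error at most $U_r+\eta$. This holds even for exact orthogonal perturbations.*

## 6 Conclusion

We determined how much privacy is compatible with approximate preservation of distances when a few random records are known to the attacker. As a function of the spectrum and the accuracy, the answer is $L_r$ when the links are known and $U_r$ when they are hidden. The attacks apply to every perturbation, including random projection.

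Two gaps remain. The lower bounds on error are informative only when $r$ is large compared with $\log(an)$. Also, the number of unlinked inputs is settled up to constants only for datasets of size polynomial in $r$, and we have not optimized its dependence on $\eta$. For much larger datasets it lies between order $r\log r$ and order $r\min\{r,\log m\}$. It would be interesting to know whether $O_\eta(r\log r)$ known inputs always suffice.

## Appendix A. Supplementary Material

### A.1 Proof of Lemma 4.1

We use the device of Hoffman and Wielandt [26]. Let $A$ and $\hat A$ have eigenvalues $\alpha_i$ and $\hat\alpha_j$, with orthonormal eigenvectors $v_i$ and $\hat v_j$. The matrix $c_{ij}=(v_i'\hat v_j)^2$ is doubly stochastic. For scalar functions $f,g$,

$$\operatorname{tr}f(A)g(\hat A)=\sum_{i,j}c_{ij}f(\alpha_i)g(\hat\alpha_j),\qquad\|f(A)-f(\hat A)\|^2=\sum_{i,j}c_{ij}\big(f(\alpha_i)-f(\hat\alpha_j)\big)^2 .$$

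Put $s=r\alpha_i$ and $t=r\hat\alpha_j$. Summing against $c_{ij}$, with Minkowski's inequality for part 2, reduces the lemma to three scalar inequalities for $s,t\ge0$:

$$
\begin{aligned}
s(1-t)_+^2&\le s(1-s)_++(s-t)^2,\\
\sqrt s\,(1-t)_+&\le\sqrt s\,(1-s)_++|s-t|,\\
(\sqrt s-\sqrt t)^2&\le s(1-s)_++t(1-t)_++(s-t)^2 .
\end{aligned}
$$

If $s\ge1$, the first two are trivial for $t\ge1$. For $t<1$ they follow from $\sqrt s(1-t)\le s(1-t)\le s-t$.

If $s\le1$, the right side of the first is $s-2st+t^2\ge s(1-t)^2$. The second holds because $t\mapsto(1-t)_+$ is 1-Lipschitz and $\sqrt s\le1$.

For the third, if $\max\{s,t\}\ge1$ then $|\sqrt s-\sqrt t|\le|s-t|$. Otherwise its right side is $s+t-2st\ge s+t-2\sqrt{st}$. ∎

### A.2 Proof of Lemma 4.4

Fix an optimal plan and define

$$h_\theta(x,j)=2x'B(2z_j^\theta-\bar v_j^\theta)-\|Bx\|^2 .$$

Write the last sum in (2) as $\sum_\theta w_\theta\sum_{v,j}\gamma^\theta(v,j)\|Bv\|^2$. The partial derivative of (2) with respect to $\gamma^\theta(v,j)$, at the optimum, is then $w_\theta h_\theta(v,j)$.

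The optimal plan also maximizes this linearization over all plans. By linear programming duality, there are numbers $\psi_j^\theta$ such that it maximizes

$$\sum_\theta w_\theta\sum_{v,j}\gamma^\theta(v,j)\big(h_\theta(v,j)-\psi_j^\theta\big)$$

even when the second marginals are no longer required to be uniform. Define

$$f_\theta(x)=\max_j\big(h_\theta(x,j)-\psi_j^\theta\big),\qquad g_\theta(x)=f_\theta(x)-\sum_v\rho(v)f_\theta(v).$$

The relaxed problem has value $\max_{v\in\Gamma}\sum_\theta w_\theta f_\theta(v)$. Our plan attains this value and all weights are positive. Therefore

$$f_\theta(v)=h_\theta(v,j)-\psi_j^\theta\quad\text{whenever }\gamma^\theta(v,j)>0, \tag{3}$$

$$\sum_\theta w_\theta g_\theta(v)\le0\quad\text{for all }v\in\Gamma. \tag{4}$$

*Parts 1 and 2.* The vectors $z_j^\theta$ and $\bar v_j^\theta$ lie in the unit ball. So $f_\theta$ is a 6-Lipschitz function minus $\|Bx\|^2$. On the unit ball it is 8-Lipschitz and varies by at most 13, which gives part 1. It depends on $x$ only through the projection of $x$ on the column space of $B$. That projection is within $\zeta$ of $\Gamma$, so (4) gives part 2.

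*Part 3.* Drop the index $\theta$. Put $\bar\psi=\frac1m\sum_j\psi_j$ and $\kappa=\sum_v\rho(v)\|Bv\|^2$. Since $f(x_j)\ge h(x_j,j)-\psi_j$,

$$\frac1m\sum_jf(x_j)\ge2\langle X,2Z-V\rangle_B-\operatorname{tr}\Sigma B^2-\bar\psi .$$

Averaging (3) under $\gamma$ and using $\|Z-V\|_B^2\ge0$,

$$\sum_v\rho(v)f(v)=2\langle V,2Z-V\rangle_B-\kappa-\bar\psi\le2\|Z\|_B^2-\kappa-\bar\psi .$$

Subtract the second relation from the first, and note that $\|X\|_B^2=\operatorname{tr}\Sigma B$. This gives

$$\kappa-2\langle X,V\rangle_B\le\operatorname{tr}\Sigma B^2-2\operatorname{tr}\Sigma B+2\|X-Z\|_B^2+\frac1m\sum_jg(x_j).$$

Finally, matching $Bv$ with $x_j$ according to $\gamma$ shows that

$$W(B\rho,X)^2\le\operatorname{tr}\Sigma+\kappa-2\langle X,V\rangle_B .$$

The last two inequalities give part 3. ∎

### A.3 Proof of Proposition 4.7

*Part 1.* The attacker chooses an $n\times m$ matrix $Z$, with columns in the unit ball, that minimizes $\phi(K_Z)+r\|K_Z-\hat K\|^2$, where $K_Z=Z'Z/m$. The minimum is at most $L_r$, because $X$ is a competitor. Lemma 4.1(3) then gives $\|K^{1/2}-K_Z^{1/2}\|^2\le4L_r$.

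Let $\|\cdot\|_*$ be the nuclear norm. Maximizing over orthogonal $Q$,

$$\max_Q\operatorname{tr}(X'QZ)/m=\|ZX'\|_*/m=\|K_Z^{1/2}K^{1/2}\|_*\ge\operatorname{tr}K_Z^{1/2}K^{1/2}.$$

So some orthogonal $Q_0$ satisfies $d:=\|X-Q_0Z\|/\sqrt m\le2\sqrt{L_r}$.

The attacker outputs the columns of $\hat QZ$, where $\hat Q$ is an orthogonal matrix minimizing $W(\hat QZ,\nu)$. Write $w=W(\nu,X)$ and $Q=\hat QQ_0'$. Then $W(\hat QZ,\nu)\le d+w$ and $\|QX-\hat QZ\|/\sqrt m=d$. Hence $W(QX,X)\le2d+2w$, and

$$\|\hat QZ-X\|/\sqrt m\le d+s_X(2d+2w).$$

*Part 2.* Let $b=1+\lceil n^2\log(3/\varrho)/\log m\rceil$. The orthogonal group has a $\varrho$-net in operator norm of size at most $(3/\varrho)^{n^2}$.

For a fixed net point $Q_1$ and $b$ fixed disjoint pairs $(i,j)$, the probability that $\|Q_1x_i-x_j\|\le2\varrho$ for all the pairs is at most $m^{-3b}$. There are at most $m^{2b}$ choices of pairs. So, with probability at least $1-1/m$, no such configuration exists. Assume this.

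Let $W(QX,X)\le t$. By Birkhoff's theorem an optimal matching is a permutation $\sigma$. Put $d_j=\|Qx_j-x_{\sigma(j)}\|$.

Fewer than $3b$ indices have both $\sigma(j)\ne j$ and $d_j\le\varrho$. Otherwise $b$ of the corresponding pairs $(j,\sigma(j))$ would be disjoint, giving an excluded configuration. Every other index satisfies $\|Qx_j-x_j\|^2\le4d_j^2/\varrho^2$. Hence $\|QX-X\|^2/m\le4t^2/\varrho^2+12b/m$. ∎

### A.4 Proof of Theorem 5.1

**The kept attributes.** We define a set $S\subseteq\{1,\dots,n\}$ and published scales $\tilde\lambda_i$. In case 1, let $S=\{1,\dots,p\}$ and $\tilde\lambda_i=\lambda_i$.

In case 2, let $b=\lfloor\sqrt r\rfloor$. Cut the indices with $\lambda_i<1/r$ into consecutive groups of size $b$, leaving fewer than $b$ over. Every index outside the groups is put in $S$ and has $\tilde\lambda_i=\lambda_i$.

For a group $G$, let $\alpha_G$ and $\beta_G$ be its largest and smallest eigenvalues. Set $\tilde\lambda_i=\beta_G$ for $i\in G$. Put in $S$ a uniformly random subset of $G$ of size $k_G=\lceil br\alpha_G\rceil\le b$.

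In both cases, $\lambda_i\le1/r$ for $i\notin S$. Let $\pi_i=\Pr(i\in S)$.

**The dataset and the release.** Let $M=\lceil a^2r\rceil$, and draw $\xi^1,\dots,\xi^M$ independently and uniformly from $\{\pm1\}^n$. Let $H$ consist of $n$ columns of a Hadamard matrix of order at most $2n$.

There is one record for each triple $(\omega,l,t)$, where $\omega\in\{\pm1\}^S$, $1\le l\le M$, and $t$ indexes a row of $H$. Its $i$th attribute is

$$\sqrt{\lambda_i}\,\omega_i\quad(i\in S),\qquad\qquad\sqrt{\lambda_i}\,\xi_i^lH_{ti}\quad(i\notin S).$$

The records lie in the unit ball. The rows of $X$ are orthogonal, so $\Sigma=\operatorname{diag}(\lambda_i)$.

The owner publishes the tuples $(\tilde\lambda_i^{1/2}\omega_i)_{i\in S}\in\mathbb R^{|S|}$ in uniformly random order. As a multiset, they do not depend on $S$ or on $\xi$.

**Accuracy.** Orthogonality of the rows gives

$$\delta^2=\sum_{i\notin S}\lambda_i^2+\sum_{i\in S}(\lambda_i-\tilde\lambda_i)^2 .$$

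This is the claimed value in case 1. In case 2 it is at most

$$\sum_G(b-k_G)\beta_G^2+b\sum_G(\alpha_G^2-\beta_G^2)\le\sum_i\lambda_i^2(1-u_i)+b/r^2 .$$

Here we used $k_G/b\ge u_i$ on $G$, and telescoping in the second sum. Finally $b/r^2\le r^{-3/2}$.

**What the attacker learns.** Condition on the labels $(l,t)$ of the known inputs. Except with probability at most $a^2/M\le1/r$, their labels $l$ are distinct. Assume so, and call all other values of $l$ *unseen*.

In case 2, for every value of $S$, the sign patterns of the known inputs are independent and uniform in $\{\pm1\}^n$. The shuffled release is independent of these inputs, of $S$ and of $\xi$. So the output $\nu$, the set $S$ and the unseen vectors $\xi^l$ are mutually independent.

The same independence holds in case 1. There $S$ is fixed, and the links carry no information about the unseen $\xi^l$.

**The attacker's error.** We may assume that $\nu$ is supported in the unit ball, since projecting on the ball only reduces the error. Let $s_i^2$ be the mean square of attribute $i$ under $\nu$, and put

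$$\Xi(\hat x)=\max_{l\text{ unseen},\,t}\Big|\sum_{i\notin S}\hat x_i\sqrt{\lambda_i}\,\xi_i^lH_{ti}\Big| .$$

Consider any matching of $\nu$ with the records. By Cauchy–Schwarz, an attribute $i\in S$ contributes at most $s_i\sqrt{\lambda_i}$ to the mean inner product. Records with a seen label have total mass at most $a/M$. Therefore

$$W(\nu,X)^2\ge\sum_i(s_i^2+\lambda_i)-2\sum_{i\in S}s_i\sqrt{\lambda_i}-2\int\Xi\,d\nu-\frac{2a}M .$$

For fixed $\hat x$ and $S$, the quantity $\Xi(\hat x)$ is the largest absolute value of at most $2nM$ Rademacher sums. The squared coefficients of each sum total at most $1/r$. The sub-Gaussian maximal inequality gives $E\,\Xi(\hat x)\le\sqrt{2\log(4nM)/r}$.

Now average over $S$ and the unseen vectors, and use

$$s_i^2+\lambda_i-2\pi_is_i\sqrt{\lambda_i}\ge\lambda_i(1-\pi_i^2).$$

After allowing for the excluded event, the expected matching error is at least

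$$\sum_i\lambda_i(1-\pi_i^2)-O\big(\sqrt{\log(2anr)/r}\big).$$

This proves case 1.

In case 2, we have $0\le\pi_i-u_i\le r(\alpha_G-\beta_G)+1/b$ on each group $G$. Also $\sum_G(\alpha_G-\beta_G)\le1/r$, and the leftover eigenvalues total at most $b/r$. Hence

$$\sum_i\lambda_i(\pi_i^2-u_i^2)\le2\Big(\frac br+\frac1b\Big)+\frac br=O(r^{-1/2}),$$

which completes the proof. ∎

### A.5 Proof of Theorem 5.2

Let $h\ge4$ be a power of two, let $H$ be a Hadamard matrix of order $h$, and let $\sigma$ be a uniform permutation of $\{1,\dots,h\}$. The dataset $X_\sigma$ in $\mathbb R^{2h}$ consists of the $m=2h^2$ records

$$\pm\big(e_i+H_{\sigma(i),j}\,e_{h+j}\big)/\sqrt2,\qquad1\le i,j\le h .$$

Its eigenvalues are $(1\pm h^{-1/2})/(2h)\ge1/(4h)$. The owner applies the coordinate permutation $e_i\mapsto e_{\sigma(i)}$ for $i\le h$, and so publishes a shuffled copy of $X_{\mathrm{id}}$. With $r=4h$ we have $L_r=U_r=0$.

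Distinct vectors of the displayed form are at distance at least one. Distinct rows of $H$ differ in half of their entries. So if $\sigma$ and $\tau$ differ in $d$ places, then $W(X_\sigma,X_\tau)^2\ge d/(2h)$.

If one output is within distance $1/4$ of both datasets, then $d\le h/2$. Each output therefore has matching error at most $1/16$ for no more than

$$\binom h{h/2}(h/2)!=\frac{h!}{(h/2)!}$$

permutations.

*Without links.* Fix the release, the attacker's random choices, and the indices $i,j$ and outer sign of each known input. All of these are independent of $\sigma$. Each input then reveals one bit, so at most $2^a$ outputs are possible. The success probability is at most $2^a/(h/2)!$. This tends to zero when $a\le\frac h4\log_2h$.

*With links.* Each input reveals one value of $\sigma$. If $a\le h/4$, at least $(3h/4)!$ permutations remain equally likely. The success probability is at most $h^{h/2}/(3h/4)!$, which also tends to zero. ∎

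### A.6 Proof of Theorem 5.3

Suppose such an attack exists with exponent $c$. Take the $k$ that the assumption provides for exponent $c+1$.

The dataset $X_s$ contains the vector $k^{-1/2}\sum_{i\in G}\omega_ie_i$ for every $k$-set $G$ and every $\omega\in\{\pm1\}^G$. The vector appears three times if $\prod_i\omega_i=\chi_G(s)$, and once otherwise. Then $m=O_k(n^k)$ and, since $k\ge3$, we have $\Sigma=I/n$.

Multiplication by $\operatorname{diag}(s)$ maps $X_s$ to the fixed dataset $X_{\mathbf 1}$, which serves as the release. With $r=n$ we have $U_r=0$.

A noisy XOR sample is turned into a uniform record of $X_s$ by choosing uniform signs on $G$ whose product is the sample's label. So, for large $n$, we can run the attack with $\eta=1/(100k)$ from $n^{c+1}$ samples.

Round each estimate in its output to the nearest vector of the above form. Distinct such vectors have squared distance at least $2/k$. By Markov's inequality, the rounded distribution has expected total variation distance at most $2k\eta=1/50$ from $X_s$.

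For each $G$, predict the sign product that receives the larger mass. Every wrong prediction contributes at least $\frac14\binom nk^{-1}$ to the total variation distance. The expected fraction of wrong predictions is therefore at most $4/50<0.1$, contradicting the assumption. ∎
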